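# Interdependent Defense Games with a Few Simultaneous Attacks: Hardness for Two, a Network Dichotomy for Three or More

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan, Ceyko and Ortiz gave a polynomial-time algorithm that computes all mixed-strategy Nash equilibria (MSNE) of a transfer-vulnerable interdependent defense (IDD) game with one-hop transfers and a single attack. We study how far this extends when the attacker may target up to $K$ sites, for a fixed $K$, and their other assumptions are kept. With *two* attacks, finding one MSNE to inverse-polynomial accuracy is PPAD-complete. With *three*, it is PPAD-complete even on a *star* directed toward its center. For every fixed $K\ge3$ we locate the boundary exactly on classes of networks closed under subgraphs. Say that two sites *conflict* if attacks on them can harm a common site. If the sets of pairwise conflicting sites have bounded size, there is a fully polynomial-time approximation scheme (FPTAS), and it approximates *all* MSNE. Otherwise, finding one approximate MSNE is PPAD-hard.

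## 1 INTRODUCTION

An attacker who can strike one airline or one computer network can often strike two or three at once. The effects of such strikes need not add up. Two compromised suppliers may endanger the same customer, and that customer can be ruined only once.

*Interdependent defense (IDD) games*, due to Chan, Ceyko and Ortiz [2012], model this situation. Each site of a network decides whether to invest in security, an attacker selects targets, and an attack on an unprotected site may be transferred to a neighbor. The game is *transfer-vulnerable* if investing gives no protection against transfers from other sites. The main theorem of that paper computes all mixed-strategy Nash equilibria (MSNE) of a transfer-vulnerable game in polynomial time, on any network, provided that there is at most one attack.

The authors motivate this restriction by the exponential growth of the attacker's strategy space in the number $K$ of attacks. For fixed $K$, however, that space has polynomial size. We show that a different obstacle appears at $K=2$, and for $K\ge3$ we identify the networks that cause it.

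**Related Work.** IDD games build on the interdependent security games of Kunreuther and Heal [2003], whose computational study began with Kearns and Ortiz [2003]. The closest results to ours are those of Chan and Ortiz [2015] and Chan, Ceyko and Ortiz [2017]. They show that it is hard to decide whether a given attacker strategy extends to an equilibrium, and they give an FPTAS for directed trees with a single source. Hardness of the extension problem does not imply hardness of finding some equilibrium.

For games with one defender and additive payoffs, Korzhyk, Conitzer and Parr [2011] handle multiple attacks in polynomial time. Wang and Shroff [2017] allow non-additive payoffs and constantly many attacks, again with one defender, and in that setting treat zero-sum and Stackelberg solutions.

Our reductions start from the Pure-Circuit problem of Deligkas et al. [2022]. The intermediate equations of Lemma 1 resemble those of directed public goods games [Papadimitriou and Peng, 2021]. Our load systems are a numerical relative of stable fractional hypergraph matching, which is PPAD-complete [Kintali et al., 2009]. Our task is to obtain comparable power from the restricted payoffs of an IDD game, even when the network is a star.

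**Our Contribution.** All results concern transfer-vulnerable games with one-hop transfers and at most $K$ attacks, with $K$ fixed. Hardness is for inverse-polynomial accuracy. Let $\omega(G)$ be the largest number of pairwise conflicting sites in the network $G$.

- If $\omega(G)$ is bounded, an FPTAS approximates all MSNE (Theorem 1).
- For $K=2$, finding one approximate MSNE is PPAD-complete, even on acyclic networks of depth two (Theorem 2).
- For each $K\ge3$, it is PPAD-complete even on stars directed toward the center (Theorem 3).
- For each $K\ge3$, it is PPAD-hard on every subgraph-closed class of networks on which $\omega$ is unbounded (Theorem 4).

## 2 IDD GAMES WITH K ATTACKS

There are $n$ sites. Site $i$ has an investment cost $C_i$ and a loss $L_i$, and targeting it costs the attacker $C_i^0$. If $i$ is targeted and has not invested, the attack harms $i$ with probability $p_i$ and another site $j$ with probability $q_{ij}$. We put $q_{ii}\equiv p_i$ and require $\sum_jq_{ij}\le1$. The *network* $G$ has an arc $(i,j)$ whenever $i\ne j$ and $q_{ij}>0$. Let $\mathrm{CF}(i)$ consist of $i$ and its children, and let $\overline L_i\equiv\sum_jq_{ij}L_j$.

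### 2.1 MODEL ASSUMPTIONS

Only the first of these assumptions differs from those of Chan et al. [2012], who take $K=1$.

**Assumption 1** *The attacker's pure strategies are the sets $S$ of at most $K$ sites.*

**Assumption 2** *Investing does not protect a site from transfers by other sites.*

**Assumption 3** *For all $i$, $0<C_i<p_iL_i$ and $0<C_i^0<\overline L_i$.*

We call such a game a *$K$-attack game*. Parameters are rational and given in binary. Implicit constants may depend on $K$.

### 2.2 MIXED STRATEGIES

Let $x_i$ be the probability that site $i$ invests, and $y(S)$ the probability that the attacker plays $S$. The attacker's payoff from $S$ is

$$U(\mathbf x,S)=\sum_jL_j\Big(1-\prod_{i\in S}\big(1-(1-x_i)q_{ij}\big)\Big)-\sum_{i\in S}C_i^0. \tag{1}$$

It is nonincreasing in $\mathbf x$ and depends only on the coordinates in $S$. Investing lowers the expected cost of site $i$ by $p_iL_i(f_i-\Delta_i)$, where $\Delta_i\equiv C_i/(p_iL_i)$ and

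$$f_i\equiv\sum_{S\ni i}y(S)\prod_{j\in S\setminus\{i\}}\big(1-(1-x_j)q_{ji}\big). \tag{2}$$

For $i\notin T$, the attacker's gain from adding $i$ to $T$ is

$$g_i(\mathbf x,T)=(1-x_i)W_i(\mathbf x,T)-C_i^0,\qquad W_i(\mathbf x,T)\equiv\sum_jq_{ij}L_j\prod_{l\in T}(1-q_{lj}+q_{lj}x_l). \tag{3}$$

An *$\epsilon$-MSNE* is a pair $(\mathbf x,y)$ from which no player can gain more than $\epsilon$ by deviating. We scale costs and losses so that all $L_i\le1$. Our reductions use losses bounded by a constant, so this scaling changes $\epsilon$ only by a constant factor.

Finding an $\epsilon$-MSNE is in PPAD by the usual argument. By (1) and (2), Nash's map is computable in polynomial time and has a polynomial Lipschitz constant. Finding an approximately fixed point of such a map is in PPAD [Etessami and Yannakakis, 2010].

**Definition 1** *Distinct sites $i,j$* conflict *if $\mathrm{CF}(i)\cap\mathrm{CF}(j)\neq\emptyset$. The* conflict number *$\omega(G)$ is the largest size of a set of pairwise conflicting sites.*

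Networks of bounded degree have bounded conflict number. A tree directed away from its root has $\omega\le2$.

## 3 MSNE UNDER BOUNDED CONFLICT

Enlarging $T$ cannot increase $W_i(\mathbf x,T)$, and adding a site that does not conflict with $i$ leaves it unchanged. Hence, for disjoint $T$ and $R$,

$$U(\mathbf x,T\cup R)\le U(\mathbf x,T)+\sum_{i\in R}g_i(\mathbf x,T), \tag{4}$$

with equality if no two sites of $R$ conflict.

**Characterization.** With one attack, the attacker's equilibrium payoff determines all investments. With $K$ attacks and bounded conflict, constantly many numbers do. Suppose $\omega(G)\le\omega$, and put $h\equiv\binom{\omega+K-1}{K-1}$. By the Ramsey bound of Erdős and Szekeres [1935], any $h$ sites include $K$ of which no two conflict.

**Proposition 1** *For every MSNE $(\mathbf x^*,y^*)$ of a $K$-attack game with $\omega(G)\le\omega$, there are a family $\mathcal T$ of at most $h^{K-1}$ sets, each of size less than $K$, and numbers $\lambda_T\in[0,2K]$, such that every site $i$ outside $Z\equiv\bigcup\mathcal T$ satisfies*

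$$\frac1{1-x_i^*}=\max\Big\{1,\ \max_{T\in\mathcal T}\frac{W_i(\mathbf x^*,T)}{C_i^0+\lambda_T}\Big\}. \tag{5}$$

*Proof.* We suppress $\mathbf x^*$. Let $v$ be the attacker's equilibrium payoff. For $|T|<K$ define

$$\lambda_T\equiv\frac{v-U(T)}{K-|T|},\qquad E_T\equiv\{i\notin T: g_i(T)>\lambda_T\}.$$

Since $U(T)\le v$ and $|U|\le K$, we have $\lambda_T\in[0,2K]$. Also $|E_T|<h$. Otherwise $E_T$ contains a conflict-free set $R$ of size $K-|T|$, and equality in (4) gives $U(T\cup R)>v$. For the same reason, $E_T=\emptyset$ when $|T|=K-1$.

Let $\mathcal T$ be the smallest family that contains $\emptyset$ and contains $T\cup\{i\}$ whenever $T\in\mathcal T$ and $i\in E_T$. Its sets have size less than $K$, and there are at most $\sum_{l<K}(h-1)^l\le h^{K-1}$ of them.

Fix $i\notin Z$. For every $T\in\mathcal T$ we have $i\notin E_T$, that is,

$$(1-x_i^*)W_i(T)\le C_i^0+\lambda_T. \tag{6}$$

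This proves (5) if $x_i^*=0$. If $x_i^*>0$, then $f_i\ge\Delta_i>0$, so some $S\ni i$ has $U(S)=v$. Choose a maximal $T\in\mathcal T$ contained in $S$. Then $S\cap E_T=\emptyset$, and

$$v=U(S)\le U(T)+\sum_{j\in S\setminus T}g_j(T)\le U(T)+(K-|T|)\lambda_T=v.$$

Thus (6) is an equality for this $T$. Its right side is positive, so $x_i^*<1$ and (5) follows. ∎

**Computing all MSNE approximately.** The right side of (5) involves only the $\lambda_T$ and the investments on $Z$, so we can search over these.

**Theorem 1** *Fix $K$ and $\omega$. Given a $K$-attack game with $\omega(G)\le\omega$ and $\epsilon\in(0,1)$, one can compute, in time polynomial in the input length and $1/\epsilon$, a list of vectors $\mathbf x$ and nonempty polytopes $Y_{\mathbf x}$, given by inequalities, such that:*

1. *every $(\mathbf x,y)$ with $y\in Y_{\mathbf x}$ is an $\epsilon$-MSNE;*
2. *for every MSNE $(\mathbf x^*,y^*)$, some listed $\mathbf x$ has $\|\mathbf x-\mathbf x^*\|_\infty\le\epsilon$ and $y^*\in Y_{\mathbf x}$.*

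*Proof.* Let $c\equiv\min_iC_i^0$, and let $\eta$ be a small constant multiple of $\epsilon$. Let $\Gamma$ consist of $0$ and the integer powers of $1+\eta$ in $[\eta c/2,2K]$. This grid has polynomial size.

Enumerate all families $\mathcal T$ of the size in Proposition 1, all $\lambda_T\in\Gamma$, and all investments on $Z$ in $\Gamma\cap[0,1]$. Complete each of these polynomially many choices to a vector $\mathbf x$ by (5). For fixed $\mathbf x$, the $\epsilon$-MSNE conditions are linear in the $O(n^K)$ variables $y(S)$. They define $Y_{\mathbf x}$, which we list if linear programming finds it nonempty. This gives part 1.

For part 2, round the data of Proposition 1 down to $\Gamma$. Each number either is at most $\eta c$ or shrinks by a factor of at most $1+\eta$. So each denominator in (5) shrinks by a factor of at most $1+\eta$ and stays at least $c$. The polynomial $W_i(\cdot,T)$ has nonnegative coefficients, fewer than $K$ variables, degree less than $K$, and partial derivatives at most $1$ on the cube. Therefore

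$$W_i(\mathbf x,T)\le W_i(\mathbf x^*,T)\le(1+\eta)^KW_i(\mathbf x,T)+K\eta c.$$

The right side of (5) is at least $1$, so it changes by a factor $1\pm O(\eta)$. Hence $\|\mathbf x-\mathbf x^*\|_\infty=O(\eta)$. Each $U(\cdot,S)$ and each $f_i$ is $K$-Lipschitz in this norm, so $(\mathbf x,y^*)$ is an $O(\eta)$-MSNE. ∎

## 4 FROM CIRCUITS TO IDD GAMES

This section develops the tools shared by our hardness proofs. We write $[a]_+\equiv\max(a,0)$, and $a=b\pm\delta$ for $|a-b|\le\delta$. For a vector $t$, we write $t(S)\equiv\sum_{i\in S}t_i$.

### 4.1 A HARD SYSTEM OF EQUATIONS

A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ at the nodes of a possibly cyclic circuit. Each node is the output of exactly one gate, and the nodes of a gate are distinct.

- A NOT gate negates its input if that input is Boolean.
- A NAND gate outputs $1$ if some input is $0$, and outputs $0$ if both inputs are $1$.
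- A PURIFY gate has one input and two outputs. At least one output is Boolean, and both equal the input if it is Boolean.

The problem is PPAD-complete even if every node is an input of exactly one gate [Deligkas et al., 2022, Corollary 2.3].

**Lemma 1** *The following problem is PPAD-hard. For each variable $k\in[m]$ we are given $\rho_k\in\{1,2\}$ and a set $I_k$ of one or two other variables, with each variable in at most two of these sets. Find $\xi\ge0$ such that*

$$\xi_k=\Big[\rho_k-4\min_{j\in I_k}\xi_j\Big]_+\pm\frac1{20}\quad\text{for all }k. \tag{7}$$

*Proof.* Use a variable for each node. Read it as $0$ if it is at most $1/20$, as $1$ if it is at least $1/2$, and as $\bot$ otherwise. For the output $k$ of a NOT or NAND gate, take $\rho_k=1$ and let $I_k$ be the inputs. Then (7) enforces the gate.

For a PURIFY gate with input $a$ and outputs $b,c$, add variables $b',c'$. Put $I_{b'}=I_{c'}=\{a\}$, $I_b=\{b'\}$, $I_c=\{c'\}$, $\rho_{c'}=2$ and $\rho_{b'}=\rho_b=\rho_c=1$. Then $b$ reads $0$ if $\xi_a\le1/20$, and reads $1$ if $\xi_a\ge1/4$. Likewise $c$ reads $0$ if $\xi_a\le1/4$, and reads $1$ if $\xi_a\ge1/2$. This enforces the gate. ∎

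From now on, "polynomial" means polynomial in $m$.

### 4.2 LOAD SYSTEMS

In our games all investment probabilities will be small, so the equilibrium conditions will be nearly linear. We first describe these linear conditions. Prices will correspond to investments, and flows to attack probabilities.

A *load system* is a hypergraph $(V,\mathcal E)$ with *rewards* $r_e>0$, *capacities* $D_i>0$, and coefficients $A_{ei}\ge1$ and $B_{ei}>0$ for $i\in e$. For *prices* $\pi\in\mathbb R_{\ge0}^V$ and *flows* $w\in\mathbb R_{\ge0}^{\mathcal E}$, define the *slacks* and *loads*

$$\sigma_e\equiv\sum_{i\in e}A_{ei}\pi_i-r_e,\qquad \ell_i\equiv\sum_{e\ni i}B_{ei}w_e.$$

**Definition 2** *The pair $(\pi,w)$ is a* $\delta$-solution *if*

- *every $\sigma_e\ge-\delta$, and $\sigma_e\le\delta$ whenever $w_e>0$;*
- *every $\ell_i\le D_i+\delta$, and $\ell_i\ge D_i-\delta$ whenever $\pi_i>0$.*

We will name one vertex of each edge as its *owner*. The *foreign load* of $i$ is the part of $\ell_i$ due to edges that $i$ does not own. Call $i$ *regular* in a $\delta$-solution if its foreign load is less than $D_i-\delta$.

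**Lemma 2** *In a $\delta$-solution, every regular vertex $i$ that owns an edge satisfies*

$$\pi_i=\max_{e\text{ owned by }i}\ \frac1{A_{ei}}\Big[r_e-\sum_{j\in e\setminus\{i\}}A_{ej}\pi_j\Big]_+\pm\delta.$$

*Proof.* The lower bound follows from $\pi_i\ge0$ and $\sigma_e\ge-\delta$. The upper bound is trivial if $\pi_i=0$. If $\pi_i>0$, then $\ell_i\ge D_i-\delta$, so some edge owned by $i$ has positive flow. That edge has $\sigma_e\le\delta$. ∎

### 4.3 REALIZING A LOAD SYSTEM

**Definition 3** *A* frame *for a load system specifies all parameters of a $K$-attack game except the costs $C_i$, on a set of sites containing $V$. It also specifies a family $\mathcal F$ of $K$-sets. This family consists of a set $\hat e$ with $\hat e\cap V=e$ for each edge $e$, and $2K$* reserves *disjoint from $V$. Each site outside $V$ lies in at most one member of $\mathcal F$. Finally, it specifies numbers $v,\gamma,c_e,\kappa_i,t_i$ such that:*

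- **(F1)** *$U(\mathbf 0,S)=v$ for $S\in\mathcal F$, and $U(\mathbf 0,S)\le v-\gamma$ for all other $S$ with $|S|\le K$.*
- **(F2)** *For $i\in e$, $W_i(\mathbf 0,\hat e\setminus\{i\})=c_e\kappa_iA_{ei}$ and $\prod_{j\in\hat e\setminus\{i\}}(1-q_{ji})=B_{ei}$.*
- **(F3)** *$t(\hat e)=c_er_e$ for each edge, and $t(R)=0$ for each reserve.*
- **(F4)** *The description length, the $r_e$ and the $|t_i|$ are polynomially bounded, and losses are $O(1)$. The numbers $\gamma$, $c_e$, $\kappa_i$, $A_{ei}$, $B_{ei}$, $D_i$, $p_iL_i$, $C_i^0$ and $\overline L_i-C_i^0$ are positive, and they and their reciprocals are polynomially bounded.*

**Proposition 2** *Given a frame and an inverse-polynomial $\delta$, one can construct in polynomial time a $K$-attack game on the frame's network and an inverse-polynomial $\epsilon$, such that any $\epsilon$-MSNE yields a $\delta$-solution in polynomial time.*

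*Proof.* Choose an inverse-polynomial $\mu$ with all $\mu D_i\le1/2$ and

$$\sum_e\sum_{i\in e}2\mu D_i/B_{ei}\le1/2.$$

Let $\tau$ be a sufficiently small inverse polynomial. We use $O^*(\cdot)$ to hide polynomial factors independent of $\tau$.

Replace each $C_i^0$ by $C_i^0-\tau t_i$. Choose the $C_i$ so that $\Delta_i=\mu D_i$ on $V$ and $\Delta_i=3/4$ elsewhere. Assumption 3 holds by (F4). Put $\epsilon=\tau^4$. Below, $U$ refers to this game.

Given an $\epsilon$-MSNE, move all probability on actions that are more than $\tau^2$ from optimal to a best response. This standard step [Daskalakis et al., 2009] moves mass at most $\tau^2$ per player, so it changes payoffs by $O^*(\tau^2)$. With $U^*\equiv\max_SU(\mathbf x,S)$, the resulting $(\mathbf x,y)$ satisfies

$$x_i>0\Rightarrow f_i\ge\Delta_i-O^*(\tau^2),\qquad x_i<1\Rightarrow f_i\le\Delta_i+O^*(\tau^2),$$
$$y(S)>0\Rightarrow U(\mathbf x,S)\ge U^*-O^*(\tau^2).$$

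*Only members of $\mathcal F$ are played.* We have $\sum_if_i\le K$, and a site outside $V$ with $x_i>0$ has $f_i>1/2$. So $\mathbf x$ vanishes on one of the $2K$ reserves, and $U^*\ge v$. Every $S\notin\mathcal F$ has $U(\mathbf x,S)\le v-\gamma+O^*(\tau)$, and hence $y(S)=0$.

*Investments on $V$ are small.* If $i\in V$ and $x_i>0$, then $f_i>0$, so some $\hat e\ni i$ is played. Setting the other investments to zero and using (3), we get

$$v-O^*(\tau^2)\le U(\mathbf x,\hat e)\le v+\tau c_er_e-c_e\kappa_iA_{ei}x_i.$$

Thus $x_i=O^*(\tau)$ on $V$. In particular $x_i<1$ there.

*Some reserve is played.* For $i\in e$ we now have $B_{ei}\,y(\hat e)\le f_i\le2\mu D_i$. Hence $\sum_ey(\hat e)\le1/2$. So some reserve is played, and $U^*\le v+O^*(\tau^2)$. Moreover, each site $i\in\hat e\setminus e$ has $f_i\le1/2$, so $x_i=0$.

*Linearization.* Put $\pi_i\equiv\kappa_ix_i/\tau$ and $w_e\equiv y(\hat e)/\mu$. The function $U(\cdot,\hat e)$ is multilinear in $K$ variables and bounded on the cube, so its coefficients are $O(1)$. Expanding (1) and (2) at $\mathbf 0$ gives, for all edges $e$ and all $i\in V$,

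$$U(\mathbf x,\hat e)=v-\tau c_e\sigma_e\pm O^*(\tau^2),\qquad f_i=\mu\ell_i\pm O^*(\tau).$$

Since $U(\mathbf x,\hat e)\le U^*=v\pm O^*(\tau^2)$, the three implications above show that $(\pi,w)$ is an $O^*(\tau)$-solution. ∎

In the frames below, a *sink* is a childless site that belongs to no member of $\mathcal F$, and the other sites are *main* sites. Each sink has $C_i^0=p_iL_i/2$ and $t_i=0$. By (3), adding a sink to an attack gains at most $p_iL_i/2$.

## 5 TWO ATTACKS

For each $j\in I_k$ we use a path of three edges. It amplifies the price at $j$ and passes it to $k$, while putting little load on $j$.

**Theorem 2** *Finding an $\epsilon$-MSNE of a 2-attack game is PPAD-complete for inverse-polynomial $\epsilon$, even on acyclic networks whose directed paths have at most two arcs.*

*Proof.* Take an instance of (7), and let $\nu>0$ be a small absolute constant.

*The load system.* Use a vertex of capacity $4$ for each variable. For each pair $(j,k)$ with $j\in I_k$, add a vertex $a$ of capacity $6$, a vertex $b$ of capacity $5$, and the following edges. The frame will fix the $A$-coefficients to within $\nu$ of the values shown.

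| Edge | Owner | $A$ | $B$ | Reward |
|---|---|---|---|---|
| $\{j,a\}$ | $a$ | $20,\ 20$ | $1/4,\ 1$ | $240$ |
| $\{a,b\}$ | $b$ | $20,\ 80$ | $1,\ 1$ | $240+20\rho_k$ |
| $\{b,k\}$ | $k$ | $64,\ 4$ | $1,\ 1$ | $20\rho_k$ |

In a $\nu$-solution, each flow is at most its owner's capacity plus $\nu$. The foreign loads of $a$, $b$ and $j$ are therefore at most $5+\nu$, $4+\nu$ and $2(6+\nu)/4$. So all vertices are regular. By Lemma 2, all prices are $O(1)$, and variable prices are at most $11$. Up to errors $O(\nu)$, the same lemma gives

$$\pi_a=12-\pi_j,\qquad\pi_b=\frac{\rho_k+\pi_j}4,\qquad\frac{20\rho_k-64\pi_b}{4}=\rho_k-4\pi_j.$$

Applying Lemma 2 at $k$ shows that the variable prices satisfy (7) when $\nu$ is small enough.

*The frame.* Take $\hat e=e$. Add four reserves, each consisting of a new site of type $a$ and a new site of type $b$. Let $N$ be the number of sites so far, and put $q\equiv1/(10N)$. These are the main sites, and each has $p_i=1/10$. The loss is $200$ for type $a$, $600$ for type $b$, and $q^2\nu$ for a variable. Add the following arcs and sinks, giving every sink $p_i=1/100$.

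- One sink, the *hub*, has loss $25$. Every variable and every type-$b$ site has an arc of probability $4/5$ to it.
- For each edge $\{j,a\}$ there is an arc of probability $3/4$ from $a$ to $j$.
- Each pair of main sites that is not in $\mathcal F$ has its own sink of loss $\nu$, with an arc of probability $q$ from both sites.

The constraints $\sum_jq_{ij}\le1$ hold, and the network has the stated form.

Put $M_i\equiv\overline L_i-C_i^0$ and $O_{ij}\equiv\sum_lq_{il}q_{jl}L_l$. Then

$$U(\mathbf 0,\{i,j\})=M_i+M_j-O_{ij},\qquad W_i(\mathbf 0,\{j\})=\overline L_i-O_{ij}.$$

On the three kinds of edges, $O_{ij}$ equals $o\equiv3q^2\nu/40$, $0$ and $16$, respectively. On reserves it is $0$. Choose the attack costs so that $M_i$ is $18+o/2$ for variables, $2+o/2$ for type $a$, and $18-o/2$ for type $b$.

Every member of $\mathcal F$ now has payoff $v=20$. Every other pair of main sites has payoff at most $20+o-q^2\nu$. An attack with at most one main site has payoff at most $19$. So (F1) holds with $\gamma=q^2\nu/2$.

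For variables and sites of types $a$ and $b$, the value $\overline L_i$ exceeds $20$, $20$ and $80$, respectively, by at most $\nu/2$. Defining $A_{ei}\equiv\overline L_i-O_{ij}$ for $e=\{i,j\}$ therefore matches the table to within $\nu$. The arcs from $a$ to $j$ give the stated $B$. So (F2) holds with $c_e=\kappa_i=1$. For (F3), put $t_a=240$ and $t_b=20\rho_k$ on each path, and $t_i=0$ elsewhere. Condition (F4) is immediate. Proposition 2 and Lemma 1 complete the proof. ∎

## 6 THREE OR MORE ATTACKS

Fix $K\ge3$. An *in-star* consists of a center and leaves, with one arc from each leaf to the center. The *pair network* $P_N$ has $N$ sources and, for each pair of sources, one further node with an arc from both.

These networks have no arcs between sources, so we must manage with $B_{ei}=1$. Our frames on them will also allow only a tiny variation in the $A_{ei}$. If all $A_{ei}$ were $1$ as well, the load system would describe the optimal solutions of a linear program and its dual. We show that a tiny variation is enough for hardness.

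### 6.1 AN ALMOST UNIFORM LOAD SYSTEM

Let $\theta\equiv2^{-d}$, where $d\ge1$ is chosen in Section 6.2. All $B_{ei}$ equal $1$, and all $A_{ei}$ equal $1$ unless stated otherwise.

An *inverter from $s$* consists of new vertices $b_1,b_2,b_3$ and edges $\{s,b_1\}$, $\{b_1,b_2\}$, $\{b_2,b_3\}$. Their rewards are $10,11,11$, and their owners are $b_1,b_2,b_3$. We call $b_3$ its *end*. If the new vertices are regular in a $\delta$-solution and $\pi_s\le10$, then Lemma 2 gives

$$\pi_{b_1}=10-\pi_s\pm\delta,\qquad\pi_{b_2}=1+\pi_s\pm2\delta,\qquad\pi_{b_3}=10-\pi_s\pm3\delta. \tag{8}$$

For each variable $k$ of (7), take a vertex $k$ and build the following gadget.

1. Add an inverter from $k$, with end $b_3$, and then a vertex $s_0$. Add the *special* edge $\{k,b_3,s_0\}$, owned by $s_0$. Its reward is $10(1+\theta)$, and its $A$-coefficient at $b_3$ is $1+\theta$.
2. For $l=1,\dots,d+2$, add two inverters from $s_{l-1}$ and then a vertex $s_l$. Add the edge consisting of $s_l$ and the two ends, owned by $s_l$, with reward $20$.

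Call $\mathrm{out}(k)\equiv s_{d+2}$ the *output*. Give the $J=4+7(d+2)$ new vertices the capacities $3^J,3^{J-1},\dots,3$ in order of creation. Using the inverter of step 1, put

$$D_k\equiv D_{b_1}-D_{b_2}+D_{b_3}+1.$$

Finally, for each $j\in I_k$ add the edge $\{\mathrm{out}(j),k\}$, owned by $k$, with reward $\rho_k$.

In step 1, the vertex $k$ is joined to $s_0$ by two routes of opposite sign. Changes of flow along them cancel at $k$, while the price signal $\theta\pi_k$ survives. Step 2 doubles this signal repeatedly.

**Lemma 3** *For $\delta=\theta/2000$, the variable prices of every $\delta$-solution satisfy (7).*

*Proof.* Each flow is at most its owner's capacity plus $\delta$. A vertex of capacity $D$ that is neither a variable nor an output lies in at most two edges that it does not own. Their owners have capacity at most $D/3$, so the vertex is regular.

Consider a variable $k$ and its inverter from step 1. Its foreign load is exactly $\ell_{b_1}-\ell_{b_2}+\ell_{b_3}$. Lemma 2 gives $\pi_{b_1}\le10+\delta$, and then $\pi_{b_2}>0$. Thus $\ell_{b_2}\ge D_{b_2}-\delta$, and the foreign load of $k$ is at most $D_k-1+3\delta$. So $k$ is regular, and $\pi_k\le2+\delta$.

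Now (8) shows that $\pi_{b_1}$ and $\pi_{b_3}$ are positive too. The foreign load of $k$ is therefore at least $D_k-1-3\delta$. Hence the edges owned by $k$ carry total flow at most $1+4\delta$. Each output then has foreign load at most $2+8\delta$, and so is regular.

By Lemma 2 and (8), $\pi_{s_0}=\theta\pi_k\pm7\delta$. Likewise $\pi_{s_l}=2\pi_{s_{l-1}}\pm7\delta$ whenever $\pi_{s_{l-1}}\le10$. Induction gives

$$\pi_{s_l}=2^l\theta\pi_k\pm7(2^{l+1}-1)\delta\qquad(0\le l\le d+2),$$

and this bound keeps each $\pi_{s_l}$ below $10$. In particular, $\pi_{\mathrm{out}(k)}=4\pi_k\pm0.028$. Lemma 2 at the variables now gives (7). ∎

### 6.2 ENCODING THE EDGES BY SUMS

Pad each edge $e$ to a $K$-set $\hat e$ with new sites, and add $2K$ disjoint reserves of new sites. This defines $\mathcal F$ on $N=O(md)$ main sites. The next lemma lets us recognize its members either by their pairs or by a single sum.

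**Lemma 4** *Distinct members of $\mathcal F$ share at most one site. Moreover:*

1. *A $K$-set all of whose pairs lie in members of $\mathcal F$ is itself a member.*
2. *For any numbers $(u_F)_{F\in\mathcal F}$ there is a vector $t$ with $t(F)=u_F$ for all $F$ and $\|t\|_\infty\le K\|u\|_\infty$. It is integral if $u$ is.*
3. *There is an integer vector $z$ with $\|z\|_\infty=O(N^K)$ such that $z(F)=1$ for padded special edges, $z(F)=0$ for the other members, and $|z(S)|\ge2$ for all other $K$-sets $S$.*

*These vectors can be computed in polynomial time.*

*Proof.* Join two vertices of $V$ if they share an edge. No edge of size two lies on a triangle of this graph. Indeed, each inverter edge contains $b_1$ or $b_2$, and each of these has just two neighbors, which are nonadjacent. Also, $\mathrm{out}(j)$ and $k$ have no common neighbor. The edges of size three are pairwise disjoint.

It follows that edges share at most one vertex and that every triangle lies within one edge. Padding preserves both facts. For part 1, fix a pair in the given set and the member $F$ containing it. Every other site of the set forms a triangle with that pair, and so lies in $F$.

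Call a member *bare* if it is contained in $V$. Bare members occur only for $K=3$, and they are pairwise disjoint. Choose a *pivot* in each member, outside $V$ if possible. Given values at the non-pivots, the equations $t(F)=u_F$ determine first the pivots of bare members and then the other pivots. Setting the non-pivots to zero proves part 2.

For part 3, we claim that if a $K$-set $S$ satisfies $\mathbf 1_S=\sum_Fa_F\mathbf 1_F$ with real $a_F$, then $S\in\mathcal F$. A member that is not bare has a private site, so its coefficient is $0$ or $1$. Bare members then have integer coefficients. Summing coordinates gives $\sum_Fa_F=1$, so we are done unless some bare member has $a_F\le-1$.

In that case $K=3$, and each vertex of $F$ lies in a padded pair with coefficient $1$. These three pairs are distinct, so their padding sites exhaust $S$. One vertex of $F$ is the end $b_3$ of an inverter, and its only edge of size two is $\{b_2,b_3\}$. Since $b_2$ lies in no bare member, its coordinate is at least $1$. So $b_2\in S$, a contradiction. This proves the claim.

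The non-pivot coordinates parametrize the vectors $z'$ with $z'(F)=0$ for all $F$. By the claim, $z'(S)$ is a nonzero linear form in these coordinates for each $K$-set $S\notin\mathcal F$. Choose the coordinates one at a time from $\{0,\dots,N^K\}$, as in the greedy construction of Sidon sets. Each form forbids at most one value of its last variable, so we can keep all forms nonzero. The resulting $z'$ is integral, with entries $O(N^K)$.

Let $z''$ be given by part 2, with $u_F=1$ on padded special edges and $u_F=0$ elsewhere. Then $|z''(S)|\le K^2$ for every $K$-set. So $z\equiv(K^2+2)z'+z''$ proves part 3. ∎

Let $d$ be the least positive integer for which

$$\theta K\|z\|_\infty\le\frac1{100}\qquad\text{and}\qquad\theta K^2\le\frac1{8N^2}. \tag{9}$$

Since $N=O(md)$, we have $d=O(\log m)$. Therefore $N$, $1/\theta$ and all capacities are polynomially bounded.

### 6.3 STARS AND PAIR NETWORKS

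**Theorem 3** *For each fixed $K\ge3$, finding an $\epsilon$-MSNE of a $K$-attack game is PPAD-complete for inverse-polynomial $\epsilon$, both on in-stars and on subgraphs of pair networks.*

*Proof.* By Lemmas 1 and 3 and Proposition 2, it suffices to give a frame on each kind of network. In both, there are no arcs between main sites, which gives $B_{ei}=1$. Lemma 4(2) supplies (F3), with polynomially bounded $t$.

*In-stars.* The main sites are the leaves. The center is a sink with loss $2^K$ and direct risk $2^{-K-1}$. Put $\beta\equiv1+4\theta$, and let leaf $i$ transfer to the center with probability

$$q_i\equiv1-\beta^{z_i}/2.$$

By (9), $\beta^{z(S)}\in[0.9,1.1]$ whenever $|S|\le K$. In particular $q_i\in[0.45,0.55]$. Put $a_i\equiv(2-\theta)/(2+\theta)$ if $i$ is the vertex $b_3$ of a special edge, and $a_i\equiv3$ otherwise. Set

$$p_i=\frac14,\qquad p_iL_i=\frac{a_iq_i}{1-q_i},\qquad C_i^0=p_iL_i-4\theta z_i.$$

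For a set $S$ of leaves, (1) becomes

$$U(\mathbf 0,S)=2^K-2^{K-|S|}\beta^{z(S)}+(\beta-1)z(S).$$

Put $v\equiv2^K-1$ and $\psi(s)\equiv\beta^s-1-(\beta-1)s$. The function $\psi$ is convex and vanishes at $0$ and $1$. Also $\psi(2)=(\beta-1)^2$ and $\psi(-1)=(\beta-1)^2/\beta$. So $\psi\ge\theta^2$ at every other integer.

For $|S|=K$ we have $U(\mathbf 0,S)=v-\psi(z(S))$. By Lemma 4(3), this equals $v$ on $\mathcal F$ and is at most $v-\theta^2$ otherwise. For $|S|<K$, the inequality $\psi(z(S))\ge0$ gives

$$U(\mathbf 0,S)\le v-\beta^{z(S)}\le v-0.9.$$

Adding the center gains at most $1/4$. Thus (F1) holds with $\gamma=\theta^2$.

For $i\in e$, equation (3) gives

$$W_i(\mathbf 0,\hat e\setminus\{i\})=\frac{q_i}{1-q_i}\big(a_i+\beta^{z(\hat e)}\big).$$

Put $\kappa_i\equiv(a_i+1)q_i/(1-q_i)$. On an edge that is not special, the displayed value is $\kappa_i$. On a special edge it is $\kappa_i\big(1+4\theta/(a_i+1)\big)$. This equals $\kappa_i(1+\theta)^2$ at $b_3$, and $\kappa_i(1+\theta)$ at the other two vertices. So (F2) holds with $c_e=1+\theta$ on special edges and $c_e=1$ elsewhere.

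Each leaf has $C_i^0\ge0.4$ and $\overline L_i-C_i^0\ge3$. The $z_i$ are polynomially bounded, so the $q_i$ have polynomial bit length. This gives (F4).

*Pair networks.* Put $q\equiv1/(2N)$ and $\phi\equiv\theta/(1+\theta)$. By (9), $K^2\phi\le q^2/2$. Give a sink of loss $1$ to each pair of main sites that lies in no member of $\mathcal F$. Give a sink of loss $\phi/q^2\le1$ to the pair $\{k,s_0\}$ of each special edge. Each sink has direct risk $1/(4K)$ and an arc of probability $q$ from both sites of its pair.

For each main site, put $p_i=1/2$ and choose $L_i\in[1,2]$ so that $\overline L_i=1$. Put $C_i^0=1/2-\phi z''_i$, with $z''$ from the proof of Lemma 4. For a set $S$ of main sites,

$$U(\mathbf 0,S)=\frac{|S|}2+\phi z''(S)-q^2\Lambda(S),$$

where $\Lambda(S)$ is the total loss of the sinks with both parents in $S$.

Every member of $\mathcal F$ has payoff $v\equiv K/2$. By Lemma 4(1), every other $K$-set of main sites has $\Lambda(S)\ge1$, and so has payoff at most $v-q^2/2$. An attack with fewer than $K$ main sites has payoff at most $v-1/2+q^2/2+1/8$. This gives (F1) with $\gamma=q^2/2$.

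Finally, $W_i(\mathbf 0,\hat e\setminus\{i\})=1$, except at $k$ and $s_0$ in a special edge, where it equals $1-\phi=1/(1+\theta)$. So (F2) holds with $\kappa_i=1$, with $c_e=1/(1+\theta)$ on special edges, and with $c_e=1$ elsewhere. Condition (F4) is immediate. ∎

## 7 RELATION TO NETWORK STRUCTURE

The two kinds of networks in Theorem 3 are the only obstacles to an FPTAS.

**Theorem 4** *Fix $K\ge3$, and let $\mathcal G$ be a class of directed graphs closed under isomorphism and subgraphs. If $\omega$ is bounded on $\mathcal G$, then $K$-attack games on $\mathcal G$ admit the FPTAS of Theorem 1. Otherwise, finding an $\epsilon$-MSNE of such a game is PPAD-hard for inverse-polynomial $\epsilon$, so there is no FPTAS unless* $\mathrm{PPAD}\subseteq\mathrm{FP}$.

*Proof.* Only the second statement needs proof. If in-degrees are unbounded on $\mathcal G$, then $\mathcal G$ contains all in-stars, and Theorem 3 applies. So suppose that in-degrees are at most $b$ and that $\omega$ is unbounded. We show that $\mathcal G$ contains every $P_N$.

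Take a network in $\mathcal G$ with a set $Q$ of $M$ pairwise conflicting sites, where $M$ is large. For each pair $\{i,j\}\subseteq Q$, choose $k_{ij}\in\mathrm{CF}(i)\cap\mathrm{CF}(j)$. Call a pair in $Q$ *bad* if it is joined by an arc. Call a triple in $Q$ *bad* if it can be written as $\{i,j,l\}$ with $k_{ij}\in\mathrm{CF}(l)$.

There are at most $bM$ bad pairs and at most $(b+1)M^2$ bad triples. A uniformly random $N$-subset of $Q$ contains, in expectation, at most

$$\frac{bN^2+(b+1)N^3}{M}<1$$

of them. So some $N$-subset contains none. The nodes $k_{ij}$ of its pairs lie outside it and are distinct. Together with the subset they form a copy of $P_N$, and Theorem 3 applies again. ∎

**Remaining cases.** For $K=2$, Theorem 2 shows that the network hypothesis of Theorem 1 cannot be dropped unless $\mathrm{PPAD}\subseteq\mathrm{FP}$. We do not obtain a dichotomy there; in particular, we leave two attacks on an in-star open. We also leave open whether, under bounded conflict, an $\epsilon$-MSNE can be found in time polynomial in the input length and $\log(1/\epsilon)$.

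## References

H. Chan, M. Ceyko, and L. E. Ortiz. Interdependent defense games: Modeling interdependent security under deliberate attacks. In *UAI*, 2012. arXiv:1210.4838.

H. Chan, M. Ceyko, and L. E. Ortiz. Interdependent defense games with applications to Internet security at the level of autonomous systems. *Games*, 8(1), 2017.

H. Chan and L. E. Ortiz. Computing Nash equilibrium in interdependent defense games. In *AAAI*, 2015.

C. Daskalakis, P. W. Goldberg, and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1), 2009.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2, 1935.

K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

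M. Kearns and L. E. Ortiz. Algorithms for interdependent security games. In *NIPS*, 2003.

S. Kintali, L. J. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng. Reducibility among fractional stability problems. In *FOCS*, 2009. arXiv:0904.1435.

D. Korzhyk, V. Conitzer, and R. Parr. Security games with multiple attacker resources. In *IJCAI*, 2011.

H. Kunreuther and G. Heal. Interdependent security. *Journal of Risk and Uncertainty*, 26(2–3), 2003.

C. H. Papadimitriou and B. Peng. Public goods games in directed networks. In *EC*, 2021. arXiv:2106.00718.

S. Wang and N. Shroff. Security game with non-additive utilities and multiple attacker resources. arXiv:1701.08644, 2017.
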